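# When forests don't add up: A lower bound for layered solutions to the generalized Steiner problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Agrawal, Klein and Ravi approximate the generalized Steiner problem by splitting the requirements into 0–1 problems and adding up the resulting forests. Their guarantee is about $2\lceil\log_2(R+1)\rceil$, where $R$ is the largest requirement. We show that no method of this kind, applied to the given site pairs, can guarantee less than $\lceil\log_2(R+1)\rceil$. This holds for every way of splitting, even if the 0–1 problems are solved exactly and the graph is series-parallel with unit costs. For $s$ distinct requirement values, the best possible guarantee is exactly $2s$. It follows that no constant multiple of the required connectivity ensures edge-disjoint forests that connect each pair as often as it requires.

We also identify the source of the loss. If the site pairs may first be replaced by others whose requirements imply theirs, the worst-case ratio drops to exactly 2. This is an existence result, and it rests on a tree-packing theorem for Eulerian digraphs.

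## 1 Introduction: On building a network one layer at a time

Suppose you have promised each of your clients some number of edge-disjoint paths between two sites. You may buy as many copies of each link as you like. You also have a perfect subcontractor: hand her any list of site pairs, and she returns the cheapest forest that connects them. So you send her one list after another, put each pair on as many lists as it needs paths, and build everything she returns. How should you draw up the lists?

Call the outcome a *layered design*. It is a list of forests in which a pair with requirement $r$ is connected at least $r$ times, and its cost is the sum of the costs of the forests. Agrawal, Klein and Ravi [1, Theorem 1.2] find a layered design within a factor $(2-2/k)\lceil\log_2(R+1)\rceil$ of the cheapest network. Here $k$ is the number of sites and $R$ is the largest requirement.

Their lists are read off from the binary digits of the requirements, without a glance at the graph. You might expect to remove the logarithm by mixing large and small requirements more cleverly. If all the pairs share a site, a factor of 2 is indeed possible (Section 2.2). In general, the logarithm stays.

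**Theorem 1.1** *For every $R\ge2$ and $\epsilon>0$, there is an instance with requirement values at most $R$ in which every layered design costs at least $\lceil\log_2(R+1)\rceil-\epsilon$ times optimal. The graph is series-parallel, all costs are 1, and no two site pairs share a node.*

### The exact loss for given requirement values

For integers $0=p_0<p_1<\dots<p_s$, put
$$\Phi=\sum_{d=1}^s\frac{p_d-p_{d-1}}{p_d}.$$
If the requirement values are among $p_1,\dots,p_s$, the method of [1, Section 3.3] has guarantee at most $2\Phi$. Call the values an *even chain* if $p_1$ is even and each value divides the next.

**Theorem 1.2** *For instances whose values lie in a given even chain, the supremum of the ratio between the cheapest layered design and the cheapest network is exactly $2\Phi$. For instances with at most $s$ distinct positive values, the supremum is exactly $2s$.*

In these terms, unlimited computation and a free choice of lists gain nothing over the algorithm of [1]. Nor does it help to delete redundant links from the perfect subcontractor's work.

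**Theorem 1.3** *For every even chain and $\epsilon>0$, there is a weighted instance with those values, and with a direct link for each site pair, that has the following properties.*

1. *For every set of site pairs, the unique cheapest forest connecting them consists of their direct links.*
2. *The network that takes each direct link as often as its pair requires has no redundant edge, and costs at least $2\Phi-\epsilon$ times optimal.*

A subcontractor who can handle requirements up to $q$ changes only the base of the logarithm.

**Corollary 1.4** *Let $1\le q\le R$. Suppose requirements of value at most $R$ are split into a sum of problems on the same pairs, each with values at most $q$, and the solutions are added. The best worst-case ratio attainable in this way is $\Theta(\log(R+1)/\log(q+1))$.*

### Packing forests

Now suppose the network already exists. You want to find edge-disjoint forests in it that form a layered design. When all requirements are equal, it suffices that each pair have a constant multiple of its required connectivity [13, 15]. For unequal requirements, no constant suffices. Write $H_R=1+\frac12+\dots+\frac1R$.

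**Corollary 1.5** *Let $R=2^h$ with $h\ge1$. There is an Eulerian series-parallel multigraph, with requirement values at most $R$, in which every pair of value $r$ has $hr$ edge-disjoint paths, but no layered design consists of edge-disjoint forests. In fact, no probability distribution on layered designs uses each edge at most once in expectation.*

*On the other hand, such a distribution exists in every multigraph in which the values are at most $R$ and each pair of value $r$ has at least $2H_Rr$ edge-disjoint paths.*

### Where the loss comes from

If there are $r$ edge-disjoint paths from $u$ to $w$, and $r$ from $w$ to $v$, then there are $r$ from $u$ to $v$. You could therefore hand your subcontractor pairs that no client asked for.

Call a list of forests a *relayed design* if every site pair $\{u,v\}$ of value $r$ has a sequence $u=w_0,w_1,\dots,w_m=v$ in which each two consecutive nodes are connected in at least $r$ of the forests.

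**Theorem 1.6** *Every instance has a relayed design of cost at most twice optimal. The factor 2 is best possible.*

The pairs to use are the edges of a Gomory–Hu tree of an optimal network. Below, $\lambda(u,v)$ is the maximum number of arc-disjoint paths from $u$ to $v$.

**Theorem 1.7** *Let $D$ be a connected Eulerian digraph, and let $\tau$ be a Gomory–Hu tree of its underlying multigraph. Then $D$ contains arc-disjoint trees (with directions ignored) such that, for every edge $uv$ of $\tau$, at least $\lambda(u,v)$ of the trees contain both $u$ and $v$.*

## 2 Related work

### 2.1 Survivable networks

Splitting requirements into layers is due to Goemans and Bertsimas [7], who treated requirements of the form $r_{uv}=\min(r_u,r_v)$. As reported in [1], they showed that the analysis of their heuristic is tight. That is the closest earlier lower bound we know. It concerns one particular splitting, whereas Theorems 1.1–1.3 concern all of them.

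Later algorithms leave the layered framework. Williamson et al. [14] and Goemans et al. [8] augment an existing network in phases, and the latter obtain a factor of $2H_R$. Jain [12] obtains a factor of 2 by iterated rounding. Our bounds thus concern the layered method, and are not hardness results for the problem.

Ahmadi et al. [2] broke the factor of 2 for the 0–1 problem. Theorem 1.2 shows that no such improvement can lower the guarantee $2s$ for layered designs.

### 2.2 Packing trees and forests

Bang-Jensen, Frank and Jackson [3] proved that an Eulerian digraph with a root $z$ has arc-disjoint arborescences out of $z$ that cover each other node $v$ at least $\lambda(z,v)$ times. Apply this to an optimal network with each edge replaced by two opposite arcs. If every site pair contains $z$, the result is a layered design of cost at most twice optimal. Theorem 1.7 is a counterpart in which the pairs have no common root.

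For equal requirements $r$, Chekuri and Shepherd [5] showed that connectivity $2r$ yields $r$ edge-disjoint Steiner forests in an Eulerian graph. Lau [13] gave a constant-factor theorem for general graphs. Zeng [15] repaired a gap in that proof, and showed that connectivity $32r$ suffices.

We recall the extension to unequal requirements being conjectured in [13]. We have not been able to check the wording, so Corollary 1.5 spells out the statement that we refute. It should not be confused with the problem of packing several networks that each meet all the requirements.

### 2.3 Sources of the techniques

Our graphs are versions of the recursive diamond graphs, used by Imase and Waxman [10] against online Steiner tree algorithms. Their adversary reacts to the algorithm. Here the instance is fixed in advance, and a single assignment of prices to pairs bounds the cost of every forest.

The proof of Theorem 1.7 uses two known ideas. One is to split off a node and then restore it to a packing of trees; see [3, 4]. The other is to extend a packing across a small cut, as in [5, 13].

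## 3 Background

An instance consists of a graph with nonnegative rational edge-costs $c$ and a set of site pairs, each with a positive integer value. A *network design* is a multiset of edges in which each pair of value $r$ has $r$ edge-disjoint paths. We assume that one exists. Let $\mathit{OPT}$ be the minimum cost of a network design, and $\mathit{LAY}$ the minimum cost of a layered design. The number of forests in a layered design is unrestricted.

The sum of the forests of a layered or relayed design is a network design. Indeed, a cut separating a pair of value $r$ separates two consecutive nodes of its sequence, so at least $r$ of the forests cross it.

The upper bounds in this section are known, and we include them for completeness. They rest on the min-max theorem of [1, Theorem 3.1]: for nonnegative integer costs and any set of pairs, there are a forest $F$ connecting the pairs and a list of $\beta\ge c(F)$ cuts, each separating some pair, such that every edge $e$ lies in at most $2c(e)$ of the cuts.

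**Lemma 3.1** *If each pair in a set has at least $t$ edge-disjoint paths in a multiset $N$, then some forest of cost at most $2c(N)/t$ connects all these pairs.*

**Proof:** Scale the costs to integers. Each of the $\beta$ cuts contains at least $t$ edges of $N$, so $t\beta\le2c(N)$. □

**Lemma 3.2** *If the values are among $p_1,\dots,p_s$, then $\mathit{LAY}\le2\Phi\cdot\mathit{OPT}$. If the values are at most $R$, then $\mathit{LAY}\le(2H_R-1)\,\mathit{OPT}$.*

**Proof:** Let $F_t$ be a cheapest forest connecting the pairs of value at least $t$. The forests $F_1,F_2,\dots$ form a layered design. For $p_{d-1}<t\le p_d$, Lemma 3.1 gives $c(F_t)\le2\,\mathit{OPT}/p_d$, and the first bound follows. For the second, use $c(F_1)\le\mathit{OPT}$ and $c(F_t)\le2\,\mathit{OPT}/t$ for $t\ge2$. □

## 4 The construction

### 4.1 Overview

The optimal network is a bundle of paths between two poles. The bundle divides into strands, each strand repeatedly divides into thinner strands, and so on. The site pairs face each other across neighboring strands. The paths between the poles already give all these pairs the connectivity they need.

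A forest cannot use its edges in this double way. It needs one strand to cross a bundle, and it needs further edges to connect the pairs facing each other inside. These extra costs add up over all the scales.

### 4.2 The graph and the site pairs

Fix an even chain $p_1,\dots,p_s$ and an integer $n\ge2$. Put $p_{s+1}=2p_s$ and $b_d=p_{d+1}/p_d$. We define graphs $G_1,\dots,G_{s+1}$, each with a left and a right *pole*.

- $G_1$ is a single edge of cost 1.
- $G_{d+1}$ consists of $b_d$ *strands* in parallel between its poles. Each strand consists of $n$ copies of $G_d$ in series.

In $G_{d+1}$, let $v(j,i)$ be the node shared by the $i$th and $(i+1)$st copies on strand $j$. We call it a *joint* at *position* $i$, for $1\le i\le n-1$. The left pole has position 0 and the right pole has position $n$.

Our graph is $G=G_{s+1}$, which is series-parallel. The copies of $G_d$ arising in its construction are the *$d$-blocks*.

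For $1\le d\le s$, every $(d+1)$-block contributes the site pairs
$$\{v(j,i),\,v(j+1,i)\},\qquad 1\le j<b_d,\quad1\le i<n.$$
These pairs have *level* $d$ and value $p_d$. The poles of $G$ form one more pair, of level $s+1$ and value $p_s$.

The *price* of a pair of level $d$ is $n^{d-1}$. We write $\pi(P)$ for the total price of a set $P$ of pairs.

The number of $d$-blocks is
$$\prod_{e=d}^{s}nb_e=n^{s+1-d}\,\frac{2p_s}{p_d}.\tag{1}$$

### 4.3 The optimal network

**Lemma 4.1** *Taking $p_1/2$ copies of every edge gives an optimal network design, and $\mathit{OPT}=p_sn^s$.*

**Proof:** By induction, the poles of each $d$-block are joined inside it by $p_d/2$ edge-disjoint paths. For $d=s+1$, this meets the requirement of the poles of $G$.

Consider a pair of level $d\le s$. It has $p_d/2$ edge-disjoint paths that follow its two strands through the left pole of its block. It has another $p_d/2$ through the right pole. The two families use different $d$-blocks, so the requirement is met.

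By (1), the design costs $p_sn^s$. No design is cheaper, since the poles of $G$ are at distance $n^s$ and need $p_s$ paths. □

Let $W$ be the sum, over all pairs, of value times price.

**Lemma 4.2** $W=\bigl(1+(1-1/n)(2\Phi-1)\bigr)\,p_sn^s$.

**Proof:** Level $s+1$ contributes $p_sn^s$. By (1), level $d\le s$ contributes
$$n^{s-d}\frac{2p_s}{p_{d+1}}\cdot(b_d-1)(n-1)\cdot p_dn^{d-1}=2\Bigl(1-\frac1n\Bigr)\frac{p_{d+1}-p_d}{p_{d+1}}\,p_sn^s.$$
The fractions $(p_{d+1}-p_d)/p_{d+1}$ with $d<s$ sum to $\Phi-1$, and the one with $d=s$ equals $1/2$. □

### 4.4 Direct links

Form $G^+$ from $G$ by adding, for each site pair, a *direct link* whose cost is the pair's price. The direct links form node-disjoint paths.

An edge of $G^+$ is *inside* a block $B$ if it is an original edge of $B$, or the direct link of a pair of joints of $B$ or of a smaller block in $B$. The direct link between the poles of $G$ is inside no block. The construction has the following **separation property**:

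> If $v$ is a node of a block $B$ other than its poles, then every edge of $G^+$ at $v$ is inside $B$.

## 5 The proof

The lower bounds all follow from one inequality.

**Lemma 5.1** *If an edge set $F$ of $G^+$ connects every pair in a set $P$ of site pairs, then $c(F)\ge\pi(P)$.*

**Proof:** Call a block *crossed* if its poles are joined by a path of $F$ inside it. Define:

- $x_d$, the number of crossed $d$-blocks, with $x_{s+2}=0$;
- $\ell_d$, the number of direct links of level $d$ in $F$;
- $y_d$, the number of pairs of level $d$ connected by $F$.

We claim that
$$x_d+\ell_d\ \ge\ y_d+n\,x_{d+1}\qquad(1\le d\le s+1).\tag{2}$$
For $d=s+1$, this says that if the poles of $G$ are connected, then $G$ is crossed or their direct link is in $F$. This is clear.

Let $d\le s$, and fix a $(d+1)$-block $B$. Define a graph $K$ on the poles and joints of $B$. It has one edge for each crossed $d$-block of $B$, joining the poles of that $d$-block. It also has the direct links of $F$ between joints of $B$. Let $K^*$ be obtained from $K$ by identifying the two poles, and give the resulting node position 0.

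Take a simple path of $F$ between two nodes of $K$, and cut it at every node of $K$ that it visits. By the separation property, each piece is of one of three kinds:

- a path inside a $d$-block of $B$, joining the poles of that $d$-block;
- a direct link between joints of $B$;
- a path between the poles of $B$ with no edge inside $B$.

Therefore two joints of $B$ that are connected by $F$ are connected in $K^*$. Moreover, if $B$ is crossed, then $K$ contains a path between the poles.

Let $Y$ be the set of level-$d$ pairs of $B$ that $F$ connects. Regarded as edges, these pairs form a forest, and the ends of each are connected in $K^*$. So a maximal forest of $K^*$ has at least $|Y|$ edges, and
$$|E(K)|\ge|Y|.\tag{3}$$

Now suppose that $B$ is crossed. For each $i=1,\dots,n-1$, the path between the poles in $K$ has an edge $e_i$ between positions $i-1$ and $i$. The set $Y\cup\{e_1,\dots,e_{n-1}\}$ is a forest on the nodes of $K^*$, because $e_i$ is its only edge leaving the set of nodes with position less than $i$. The ends of each of its edges are connected in $K^*$. Hence a maximal forest of $K^*$ has at least $|Y|+n-1$ edges.

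The path between the poles becomes a cycle in $K^*$, so $K^*$ has at least one more edge than its maximal forests. Thus, when $B$ is crossed,
$$|E(K)|\ge|Y|+n.\tag{4}$$

Summing (3) over the uncrossed $(d+1)$-blocks and (4) over the crossed ones gives (2).

Multiply (2) by $n^{d-1}$ and sum over $d$. The terms $x_2,\dots,x_{s+1}$ cancel, leaving
$$x_1+\sum_dn^{d-1}\ell_d\ \ge\ \sum_dn^{d-1}y_d.$$
The left side is $c(F)$, and the right side is at least $\pi(P)$. □

Apply Lemma 5.1 to each forest of a layered design in $G$, and add. Each pair is counted at least as often as its value, so the design costs at least $W$. Lemmas 4.1 and 4.2 now give
$$\frac{\mathit{LAY}}{\mathit{OPT}}\ \ge\ 1+\Bigl(1-\frac1n\Bigr)(2\Phi-1).\tag{5}$$

**Proof of Theorem 1.1:** Let $s=\lfloor\log_2R\rfloor$ and $p_d=2^d$. Then $2\Phi=s+1=\lceil\log_2(R+1)\rceil$. Every $b_d$ equals 2, so each node belongs to exactly one pair. Take $n$ large in (5). □

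**Proof of Theorem 1.2:** The first statement follows from Lemma 3.2 and from (5) with $n\to\infty$. For the second, note that $\Phi\le s$ always. The even chain $p_d=2b^{d-1}$ has $\Phi=s-(s-1)/b$, which tends to $s$ as $b\to\infty$. □

**Proof of Theorem 1.3:** Use $G^+$, with the cost of every direct link multiplied by $1-\eta$ for a small rational $\eta>0$. Suppose that $F$ connects a set $P$ of pairs and contains $x$ original edges. By Lemma 5.1, its new cost is at least $(1-\eta)\pi(P)+\eta x$.

The direct links of $P$ cost exactly $(1-\eta)\pi(P)$, so a cheapest $F$ has $x=0$. Since the direct links form a forest, $F$ then contains the link of every pair in $P$. Being cheapest, it contains nothing else. This proves the first property.

For the same reason, no edge can be deleted from the network in the second property. That network costs $(1-\eta)W$, while the design of Lemma 4.1 is still available. Take $n$ large and $\eta$ small. □

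**Proof of Corollary 1.4:** By Lemma 3.2, each subproblem's solution can be replaced by a layered design for that subproblem costing at most $2H_q-1$ times as much. Together these form a layered design for the whole instance. By Theorem 1.1, the worst-case ratio is therefore at least $\lceil\log_2(R+1)\rceil/(2H_q-1)$. (For $R=1$ this bound is trivial.)

For the upper bound we use Jain's theorem [12]: if a nonnegative edge vector $x$ puts weight at least $r$ on every cut separating a pair of value $r$, then there is a network design of cost at most $2\sum_ec(e)x_e$.

Write the values in base $q+1$. An optimal design, divided by $(q+1)^i$, is such a vector for the problem formed by the digits in place $i$. Take $(q+1)^i$ copies of that problem and of its solution. These copies cost at most $2\,\mathit{OPT}$ in all, and there are $\lceil\log_{q+1}(R+1)\rceil$ places. □

**Proof of Corollary 1.5:** Take $s=h$, $p_d=2^d$ and $n=h+1$. Every degree in $G$ is even, and by Lemma 4.1, $G$ itself is an optimal design. Replace each edge by $h$ parallel edges, so that a pair of value $r$ has $hr$ edge-disjoint paths. The multigraph has $h|E(G)|$ edges. By (5), the forests of any layered design have more than $h|E(G)|$ edges in total. This proves both negative statements.

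For the positive statement, let $E$ be the edge set and let $c$ be any nonnegative rational costs. By Lemma 3.1, the pairs of value at least $t$ are connected by a forest of cost at most $c(E)/(tH_R)$. So some layered design with $R$ forests costs at most $c(E)$.

Consider the convex hull of the edge-multiplicity vectors of layered designs with $R$ forests, together with all vectors that dominate its points. This is a rational polyhedron. If it missed the all-ones vector, a separating inequality would give costs $c\ge0$ under which every such design costs more than $c(E)$. Hence it contains the all-ones vector, which gives the distribution. □

## 6 Relays

In an Eulerian digraph, as many arcs enter each node set as leave it. Thus $\lambda(u,v)$ is half the edge-connectivity of $u$ and $v$ in the underlying multigraph. We allow parallel arcs, and write $\deg(v)$ for the in-degree. We use two classical results.

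- **Gomory and Hu [9].** Every connected multigraph has a tree $\tau$ on its nodes such that, for each edge $uv$ of $\tau$, the components of $\tau-uv$ are the sides of a minimum $u$–$v$ cut. This is what we mean by a Gomory–Hu tree.
- **Frank [6] and Jackson [11].** Any node $v$ of a loopless Eulerian digraph can be *split off*. That is, its entering arcs can be matched with its leaving arcs so that replacing each matched pair $(a,v),(v,b)$ by $(a,b)$, and deleting $v$, preserves $\lambda$ between all other nodes.

We describe a packing by coloring some of the arcs, with one color for each tree.

### 6.1 Extending a coloring

**Lemma 6.1** *Let $L$ be a loopless Eulerian digraph with distinct nodes $z$ and $y$, and suppose that $\lambda(z,w)=\deg(w)$ for all $w\ne z$. Call the nodes other than $z$ and $y$ ordinary.*

*Suppose the arcs leaving $y$ have distinct colors, called old, and each arc entering $y$ is uncolored or has an old color. Then some of the arcs not incident to $y$ can be given old or new colors so that the following hold.*

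*(a) The arcs entering any ordinary node are all colored, with distinct colors.*

*(b) Replace $y$ by a separate end node for each arc at $y$. Then the arcs of each color form an arborescence that contains $z$ and is directed away from its root. For a new color the root is $z$. For an old color it is the tail of the arc of that color that left $y$.*

**Proof:** We use induction on the number of ordinary nodes. If there are none, every arc joins $y$ and $z$, and the given coloring already works.

Otherwise, let $v$ be an ordinary node of minimum degree, and split it off. No loop arises at a node $w\ne z$, because $\lambda(z,w)=\deg(w)$ is preserved. Discard any loops at $z$. Each new arc at $y$ replaces exactly one former arc at $y$, and inherits its color or lack of color. The smaller digraph satisfies the hypotheses, so we color it by induction.

Now undo the splitting. Give $(a,v)$ and $(v,b)$ the color, if any, of the arc that replaced them. The arcs at $y$ recover their given colors. Property (a) holds at every ordinary node other than $v$. We make two repairs, both confined to arcs entering $v$.

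*Removing repeated colors.* View each arborescence as having been subdivided by some number of copies of $v$. If there are several copies, choose one of least depth, and uncolor the arcs entering the others. Then identify the copies.

Every node of the result, other than the root, has exactly one entering arc. The path from the root to the chosen copy survives. For any other node, the part of its root path after the last copy of $v$ survives, or the whole path if it meets no copy. So the result is an arborescence with the same root, and it has lost no node.

No arc leaving $y$ is uncolored in this step. Such an arc is the only arc at the root of its arborescence, so its head has strictly least depth.

*Coloring the remaining arcs.* The colored arcs entering $v$ now have distinct colors. Suppose that some arc $(a,v)$ is uncolored. Then $a\ne y$. If $a=z$, give the arc a new color of its own.

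Otherwise $a$ is ordinary, so $\deg(a)\ge\deg(v)$ distinct colors enter $a$. Fewer than $\deg(v)$ colors enter $v$. Give $(a,v)$ a color that enters $a$ but not $v$. This adds $v$ as a leaf of that color's arborescence. Repeating the step establishes (a) at $v$ and preserves (b). □

### 6.2 Working down the Gomory–Hu tree

**Proof of Theorem 1.7:** Discard any loops of $D$, and root $\tau$ anywhere. For a node $z$, let $X_z$ consist of $z$ and its descendants. Form a digraph $L_z$ from $D$ as follows. For each child $w$ of $z$, contract $X_w$ to a node, again called $w$. Contract the complement of $X_z$ to a node $y$, and discard loops. If $z$ is the root, let $y$ be an isolated node.

The digraph $L_z$ is Eulerian. For each child $w$, exactly $\lambda_D(z,w)$ arcs enter $X_w$. Contraction does not decrease connectivity, so $\lambda_{L_z}(z,w)=\deg(w)$. The same holds for $y$, by considering the parent of $z$ if there is one.

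Apply Lemma 6.1 to the digraphs $L_z$ from the root downward, always choosing new colors that have not been used anywhere. We check that the applications fit together.

An arc $(a,b)$ appears in $L_z$ exactly when $z$ lies on the path of $\tau$ from $a$ to $b$. At the highest node of this path, the arc is not incident to $y$, and its color or lack of color is decided there. At every other node of the path it is incident to $y$, and is left unchanged. So the coloring of $D$ is well defined.

Let $z'$ be the parent of $z$. The arcs leaving $y$ in $L_z$ are the arcs entering the ordinary node $z$ in $L_{z'}$. By (a), they have distinct colors. By (b), every colored arc leaving that node has one of these colors. Thus $L_z$ meets the hypothesis on colors.

Fix a color $\gamma$, and let $Z$ be the set of nodes $z$ such that $\gamma$ appears in $L_z$. Every arc at a node $z$ appears in $L_z$, so both ends of every arc of color $\gamma$ lie in $Z$.

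The color is new at exactly one node $z_0$. At any other $z\in Z$ it is old, so it enters $X_z$ and the parent of $z$ is in $Z$. Hence $Z$ is a subtree of $\tau$ with highest node $z_0$. Moreover, a child $w$ of a node $z\in Z$ belongs to $Z$ exactly when $w$ is on the arborescence of color $\gamma$ in $L_z$.

We show by induction from the bottom that, for each $z\in Z$, the set $Z\cap X_z$ is connected by arcs of color $\gamma$. This set consists of $z$ and the sets $Z\cap X_w$ for the children $w\in Z$. Each of the latter is connected by induction. Take the arborescence of color $\gamma$ in $L_z$, and remove the end nodes that stand for $y$. They have degree one, so a tree remains. Its nodes are $z$ and exactly those children, and its arcs join the pieces together.

Taking $z=z_0$, we obtain a tree of color $\gamma$ that spans $Z$. Trees of different colors are arc-disjoint.

Finally, let $z'$ be the parent of $z$. The $\lambda(z',z)$ arcs entering $X_z$ have distinct colors. Each of these colors appears in both $L_z$ and $L_{z'}$, so its tree contains both nodes. □

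**Proof of Theorem 1.6:** Let $N$ be an optimal network design, and treat each of its components separately. Replace every edge copy by two opposite arcs. The resulting digraph is Eulerian, and $\lambda(u,v)$ equals the edge-connectivity of $u$ and $v$ in $N$. The trees of Theorem 1.7 have total cost at most $2c(N)$.

For a site pair of value $r$, take its path in $\tau$. The minimum cut belonging to each edge of this path separates the pair, so it has at least $r$ edges of $N$. Hence the ends of each such edge lie together in at least $r$ trees, and the trees form a relayed design.

For the lower bound, take a cycle with $m$ edges of cost 1, and give each adjacent pair the value 2. Then $\mathit{OPT}=m$. In any relayed design, the node pairs connected by at least two forests form a connected graph. Let $Q$ be a spanning tree of this graph.

A forest $F$ connects the ends of at most $|F|$ edges of $Q$, since $Q$ has at most $j-1$ edges within a component of $j$ nodes. So the design costs at least $2(m-1)$. □

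## 7 Remarks

The lower bound needs only small instances. With $n=2$ and $p_d=2^d$ for $d\le h$, the graph has $4^h$ edges and (5) gives a ratio of at least $1+h/2$. The loss is therefore also logarithmic in the size of the graph.

Theorem 1.2 also holds for requirements of the form $\min(r_u,r_v)$, provided that every two nodes count as a site pair. Give each node $v$ of $G$ the value $r_v$ of its pairs. In the design of Lemma 4.1, a joint $v$ has $r_v$ edge-disjoint paths to the left pole of its block: half go directly, and half go through the right pole and another strand. That pole has value at least $r_v$. By induction, $v$ has $r_v$ edge-disjoint paths to the left pole of $G$. So the additional pairs leave $\mathit{OPT}$ unchanged, and they cannot decrease $\mathit{LAY}$.

Our lower bounds do not cover augmentation algorithms, in which a later phase can reroute paths through edges bought earlier. Theorem 1.6 chooses its pairs from an optimal network, so it does not itself give a new approximation algorithm.

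We have not determined the leading constant when all values up to $R$ are allowed. The worst ratio $\mathit{LAY}/\mathit{OPT}$ lies between $\lceil\log_2(R+1)\rceil$ and $2H_R-1$, and these bounds differ asymptotically by a factor of $2\ln2<1.39$. We also leave open whether, in general graphs, $O(\log R)$ times the required connectivity yields edge-disjoint forests, rather than only the distribution of Corollary 1.5.

## References

[1] A. Agrawal, P. Klein, and R. Ravi, "When trees collide: An approximation algorithm for the generalized Steiner problem on networks", *23rd ACM Symp. on Theory of Computing* (1991).

[2] A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, and M. Mahdavi, "Breaking a long-standing barrier: $2-\varepsilon$ approximation for Steiner forest", *66th Symp. on Foundations of Comp. Sci.* (2025).

[3] J. Bang-Jensen, A. Frank, and B. Jackson, "Preserving and increasing local edge-connectivity in mixed graphs", *SIAM J. Discrete Math., vol. 8* (1995).

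[4] J. Blauth and M. Nägele, "An improved approximation guarantee for prize-collecting TSP", *55th ACM Symp. on Theory of Computing* (2023).

[5] C. Chekuri and F. B. Shepherd, "Approximate integer decompositions for undirected network design problems", *SIAM J. Discrete Math., vol. 23* (2009).

[6] A. Frank, "On connectivity properties of Eulerian digraphs", *Annals of Discrete Math., vol. 41* (1989).

[7] M. X. Goemans and D. J. Bertsimas, "Survivable networks, linear programming relaxations and the parsimonious property", *Math. Programming, vol. 60* (1993).

[8] M. X. Goemans, A. V. Goldberg, S. Plotkin, D. B. Shmoys, É. Tardos, and D. P. Williamson, "Improved approximation algorithms for network design problems", *5th ACM-SIAM Symp. on Discrete Algorithms* (1994).

[9] R. E. Gomory and T. C. Hu, "Multi-terminal network flows", *J. SIAM, vol. 9* (1961).

[10] M. Imase and B. M. Waxman, "Dynamic Steiner tree problem", *SIAM J. Discrete Math., vol. 4* (1991).

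[11] B. Jackson, "Some remarks on arc-connectivity, vertex splitting, and orientation in graphs and digraphs", *J. Graph Theory, vol. 12* (1988).

[12] K. Jain, "A factor 2 approximation algorithm for the generalized Steiner network problem", *Combinatorica, vol. 21* (2001).

[13] L. C. Lau, "Packing Steiner forests", *11th Conf. on Integer Programming and Combinatorial Optimization* (2005), pp. 362–376.

[14] D. P. Williamson, M. X. Goemans, M. Mihail, and V. V. Vazirani, "A primal-dual approximation algorithm for generalized Steiner network problems", *Combinatorica, vol. 15* (1995).

[15] J. A. Zeng, "On the extension theorem for packing Steiner forests", arXiv:2603.16956 (2026).
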